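# Keeping Long-term Fairness on Schedule: Lossless Online Rounding with Bounded Expected Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery that meets group quotas in expectation is fair only in the long run: over $T$ independent draws, a group's count can miss its target by order $\sqrt T$. We show that this accumulation can be removed at no cost in submodular utility. Let $x_1,x_2,\dots$ be points in matroid polytopes of rank at most $b$, fixed in advance and revealed online, and let each item lie in at most $\Delta$ groups. We round each $x_t$ on arrival to an independent set whose expected value, for every submodular function, is at least the multilinear extension at $x_t$. Over any window of rounds, however long, the count of a group $V_g$ misses its target by $O(\Delta\sqrt{\min\{b,|V_g|\}})$ in root mean square. This is an absolute constant when the groups are single items. For $\Delta=2$, the square root is necessary even in one round. For a cardinality constraint, disjoint groups and points known in advance, we keep the error at most $5$ in all windows with probability one. With a fixed matroid and full feedback, the online guarantee is compatible with $O(\sqrt T)$ regret against $1-1/e$ times the best fair lottery, for bounded monotone submodular utilities fixed in advance.

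## 1 Introduction

Submodular functions model utilities with diminishing returns. They are the usual objective when a small and diverse set must be chosen, as in recommendation, data summarization and worker selection. In many of these applications the choice is repeated, and the utility changes over time.

When items belong to groups, each group should also receive its share of the selections. Tang, Yuan and Mensah-Boateng [1] proposed to impose such quotas on a lottery over sets, and they computed a $(1-1/e)$-approximate lottery that meets them in expectation. A group, however, experiences realized counts. If the lottery is drawn independently in $T$ rounds, a group's deficit can be of order $\sqrt T$. We ask whether randomization has to carry this cost.

Formally, in round $t$ we receive target selection probabilities $x_t$ and must select a feasible set $S_t$. There are two requirements. First, $S_t$ must be *lossless*: for every submodular function, it must be as good in expectation as choosing the items independently with probabilities $x_t$. Second, the *drift*, which is the difference between a group's realized and target counts, must be small in every window of rounds.

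Product recommendation shows why these requirements compete. Suppose that $k^2$ products share $k$ display slots equally. Rotating through $k$ fixed blocks keeps every product within one display of its target. But if each block consists of perfect substitutes, the rotation earns only an $O(1/k)$ fraction of the utility of a random display. Utility calls for randomness within a round, while fairness calls for strong dependence between rounds. We obtain both.

### 1.1 Our Contributions

Throughout, the input sequence does not depend on the random choices made by the rounding.

- Our main result is a lossless online rounding algorithm for arbitrary, possibly changing, matroids of rank at most $b$ (Theorem 1). If each item lies in at most $\Delta$ groups, the drift of $V_g$ in any window has root mean square $O(\Delta\sqrt{\min\{b,|V_g|\}})$. Each $S_t$ has *exactly* the distribution of a memoryless pipage rounding of $x_t$. The algorithm needs neither the utilities nor the horizon. For $\Delta=2$, the bound matches a one-round lower bound (Lemma 1).
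- For a cardinality constraint and $m$ disjoint groups, we reduce lossless rounding to the classical carpool problem (Theorem 2). The drift in all windows of $T$ rounds is then at most $5$ offline, and $O(\sqrt{\log(mT/\delta)})$ with probability $1-\delta$ online.
- We apply these results to online fair maximization of monotone submodular functions with values in $[0,1]$, over a fixed matroid on $n$ items and with full feedback (Theorem 3). The expected total utility is at least $(1-1/e)\,OPT_T-3\sqrt{nbT}$, where $OPT_T$ is the value of the best fair lottery. The expected quota violation in a window is bounded independently of its length.
- We also treat lotteries that are prescribed to us (Theorem 4). If all their exponential tilts have bounded covariance and $T$ is known, they can be sampled online with root mean square drift $O(\sqrt{\log(2nT)})$ per item. Some assumption on the lotteries is necessary (Lemma 1).

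### 1.2 Additional Related Works

The closest work on repeated selection is by Li, Liu and Ji [2]. For a fixed utility and minimum selection rates, they obtain the ratio $1-1/e$ by rounding each round independently, with deviations of order $\sqrt T$. They also give a greedy algorithm with a short-term guarantee for equal rates, but their utility bounds do not cover it. Lossless rounding of one point is provided by pipage and swap rounding [3,4]. See [5,6] for fair selection of one set under a matroid.

Bounded drift without a submodular objective is the subject of chairman assignment and proportionate scheduling [7,8]. For online apportionment among $n$ parties, Cembrano et al. [9] show that the best deterministic bound is $(n-1)/2$, so randomization is essential. Naor, Srinivasan and Wajc [10] round one vector whose coordinates arrive online. Ajtai et al. [11] study the carpool problem, for which online vector balancing [12,13] gives an $O(\sqrt{\log T})$ bound.

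Vector balancing does not directly solve our problem. It correlates the signs used within a round, whereas the analysis of pipage rounding needs each sign to be fair given the earlier ones. Moreover, in a general matroid the next pair to be rounded depends on the earlier signs, so the vectors are not fixed in advance.

We use several earlier ideas. Rounding one binary digit at a time comes from [11,14,15], and fair-coin rounding of half-integral matroid points also appears in [16]. Liu, Sah and Sawhney [17] control discrepancy through a walk with a stationary Gaussian law, using alternating sums as transition probabilities. They observe that steps of $\pm1$ alone cannot preserve a Gaussian, and Aden-Ali [13] overcomes this by coupling three walks. Our main new ingredient is a *product* law that such steps preserve exactly. It removes both obstacles above.

## 2 Preliminaries and Problem Statement

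Let $V$ be a set of $n$ items. A function $f:2^V\to\mathbb R$ is submodular if $f(A)+f(A')\ge f(A\cup A')+f(A\cap A')$ for all $A,A'$. Its multilinear extension $F(y)$ is the expected value of $f$ on a set containing each item $i$ independently with probability $y_i$. For $i\ne j$, the function $F$ is convex along $\mathbf e_i-\mathbf e_j$, because its second derivative in that direction is $-2\partial_i\partial_jF\ge0$.

Write $y(A)=\sum_{i\in A}y_i$. A matroid $M$, given by an oracle for its rank function $r$, has polytope $P(M)=\{y\ge0: y(A)\le r(A)\ \forall A\}$. All our matroids have rank at most $b$, where $b\ge1$. There are nonempty groups $V_1,\dots,V_m$, and each item lies in at most $\Delta$ of them. Put
$$\kappa_g=\min\{b,|V_g|\}.$$
We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for random variables and $|w|_p$ for vector norms. The symbol $\log$ has base two.

**Definition 1.** A random independent set $S$ of $M$ is a *lossless rounding* of $x\in P(M)$ if $\mathbb Ef(S)\ge F(x)$ for every submodular $f:2^V\to\mathbb R$.

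Taking $f(S)=\pm\mathbf 1_{i\in S}$ gives $\Pr[i\in S]=x_i$. Taking $f(S)=-\mathbf 1_{i,j\in S}$ shows that distinct items have nonpositive covariance.

A *window* is a set $W$ of consecutive rounds. Our problem is as follows.

> **P.1** A sequence of matroids $M_t$ and points $x_t\in P(M_t)$ is fixed in advance. On seeing $(M_t,x_t)$, output a lossless rounding $S_t$ of $x_t$. For every group and window, keep small the drift
> $$D_g(W)=\sum_{t\in W}\big(|S_t\cap V_g|-x_t(V_g)\big).$$

Random inputs that are independent of the rounding are covered by conditioning. The next lemma gives two limits on what can be achieved.

**Lemma 1.**
(a) *For every $d$, there is a one-round instance with $\Delta=2$ and all $\kappa_g=d$ in which every lossless rounding has $\|D_g\|_2\ge\sqrt{d/8}$ for some $g$.*

(b) *For every power of two $n\ge2$, there is a lottery on $n$ items such that any $n/2$ sets from its support give some item a count at least $\sqrt n/4$ away from its expectation.*

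*Proof:* (a) Let the groups be the rows and columns of a $d\times d$ grid, with $b=d^2$, no further constraint, and all $x_i=1/2$. Items in different rows and columns have nonpositive covariance, so
$$0\le\operatorname{Var}|S|\le\sum_g\operatorname{Var}|S\cap V_g|-d^2/4.$$
One of the $2d$ variances is therefore at least $d/8$.

(b) Choose a uniform row of an $n\times n$ Hadamard matrix $H$ and select its positive positions. If row $k$ is used $N_k$ times, the drift vector is $\frac12H^\top(N-\frac12\mathbf 1)$. Since $N$ is integral, this vector has Euclidean norm at least $n/4$. $\Box$

## 3 A Lossless Online Algorithm for Matroids and Overlapping Groups

We begin with a procedure for one point $x\in P(M)$. Add a dummy item of value $\lceil x(V)\rceil-x(V)$, which belongs to no group and is ignored by $f$. Add it to $M$ as a coloop and truncate the matroid to rank $\lceil x(V)\rceil\le b$. The extended point lies in the base polytope $B$ of this matroid.

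For $y\in B$, a set is *tight* if its $y$-sum equals its rank. A set *separates* two items if it contains exactly one of them.

**Lemma 2.** *Let $y\in B$ and let $N$ be a positive integer. If some coordinate of $y$ is not a multiple of $1/N$, then there are two such coordinates that no tight set separates.*

*Proof:* Tight sets are closed under union and intersection. Take a maximal chain $A_0\subset\dots\subset A_q$ of tight sets, from the empty set to the ground set. No tight set $A$ splits a difference $A_k\setminus A_{k-1}$, since $A_{k-1}\cup(A\cap A_k)$ would then extend the chain. Each difference has an integer sum. So a difference containing one such coordinate contains two. $\Box$

Call such a pair *admissible*. For an integer $L\ge1$, the procedure $\mathrm{Round}(x,L)$ starts at $y=x$ and chooses admissible pairs by a fixed rule.

- **Phase 1.** While some coordinate is outside the grid $2^{-L}\mathbb Z$, take an admissible pair $i,j$ of such coordinates. Find the largest steps $\theta_+,\theta_->0$ along $\pm(\mathbf e_i-\mathbf e_j)$ that stay in $B$ and cross no grid point. Take the positive step with probability $\theta_-/(\theta_++\theta_-)$, and the negative step otherwise.
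- **Phase 2.** Process the *levels* $l=L,\dots,1$. At level $l$, call $i$ *odd* if $2^ly_i$ is odd. While odd items remain, take an admissible odd pair $i,j$, choose a sign $\sigma\in\{\pm1\}$, and set $y\leftarrow y+\sigma2^{-l}(\mathbf e_i-\mathbf e_j)$.
- **Output.** Return $\{i\in V:y_i=1\}$.

**Lemma 3.** *If the signs in Phase 2 are independent and uniform, $\mathrm{Round}(x,L)$ is lossless. Phase 1 changes each coordinate by at most $2^{-L}$. Each level moves each item at most once.*

*Proof:* Tight sets remain tight. Each move of Phase 1 either puts a coordinate on the grid or splits a class of items that no tight set separated. There are thus at most $2(n+1)$ moves, and each coordinate stays in its grid cell.

At level $l$, non-tight sets have slack at least $2^{-l}$, and odd coordinates are at least $2^{-l}$. Both signs therefore keep $y$ in $B$. The two moved items cease to be odd, so the level ends on the grid $2^{-(l-1)}\mathbb Z$. The final point is integral.

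Every move has conditional mean zero and follows a direction in which $F$ is convex. Jensen's inequality gives $\mathbb Ef(S)\ge F(x)$. $\Box$

We will generate the signs from integer *registers* that record every move. The next two lemmas construct a distribution that these registers retain forever. Call an entire function $\varphi$ *$\lambda$-tame* if, on the real line, it is positive and $|\varphi^{(k)}|\le\lambda^k\varphi$ for all $k\ge1$. By the Leibniz rule, the product of a $\lambda$-tame and a $\lambda'$-tame function is $(\lambda+\lambda')$-tame.

**Lemma 4.** *There are an even $1$-tame function $\mu$, vanishing at $\pm\infty$, and an absolute constant $C_0$ with the following property. The weights $\mu(z/\Delta)$, $z\in\mathbb Z$, normalize to a distribution $\rho$. For independent $Z_k\sim\rho$, every finite real vector $w$ and every $p\ge2$,*
$$\Big\|\sum_kw_kZ_k\Big\|_p\le C_0\,\Delta\,p\log^2p\;|w|_2. \tag{1}$$

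*Proof:* Consider the even entire function
$$h(z)=\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-u)^2\cos(uz)\,du .$$
We have $h(0)=1$. On the real line, $0<h(z)\le\min\{1,12/z^2\}$ and $z^2h(z)\to6$ as $|z|\to\infty$. Hence $h(z)\ge c/(1+z^2)$ for some $c>0$.

For $k\ge1$, put $\omega(u)=(1-u)^2u^k$. Then
$$|h^{(k)}(z)|\le3\Big|\int_0^1\omega(u)e^{\mathrm iuz}\,du\Big|\le1 .$$
Also $\omega(0)=\omega(1)=\omega'(1)=0$, $|\omega'(0)|\le1$ and $\int_0^1|\omega''|\le8/(k+1)\le4$. Two integrations by parts give $|h^{(k)}(z)|\le15/z^2$. Thus $|h^{(k)}|\le Kh$ for an absolute constant $K\ge1$, and $h$ is $K$-tame.

Define
$$\mu(z)=\prod_{j\ge1}h(a_jz)^{2^j},\qquad a_j=\frac1{2^{j+1}Kj^2}.$$
Since $h(z)=1+O(z^2)$ near zero and $\sum_j2^ja_j^2<\infty$, the product converges locally uniformly on $\mathbb C$ and is positive on $\mathbb R$. Its partial products are $1$-tame, because $\sum_j2^jKa_j=\sum_j1/(2j^2)<1$. Their derivatives converge, so $\mu$ is $1$-tame.

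We next bound the moments of one register. Choose $j$ with $p\le2^j<2p$, and put $R=\sqrt{12}\,\Delta/a_j=O(\Delta p\log^2p)$. Keeping only the $j$-th factor gives
$$\mu(z/\Delta)\le\min\{1,R/|z|\}^{2p}.$$
Consequently,
$$\sum_{z\in\mathbb Z}|z|^p\mu(z/\Delta)\le R^p\sum_{z\in\mathbb Z}\min\{1,R^2/z^2\}\le5R^{p+1}.$$
Tameness and $\mu(0)=1$ give $\mu(z)\ge e^{-|z|}$, so the normalizing sum is at least $\Delta/e$. It follows that $\|Z\|_p\le R(5eR/\Delta)^{1/p}=O(\Delta p\log^2p)$.

It suffices to prove (1) for even integers $p$. Since $k^k\le e^kk!$, there is $\Lambda=O(\Delta\log^2p)$ with $\mathbb EZ^k\le k!\,\Lambda^k$ for all even $k\le p$. Odd moments vanish. The multinomial theorem now gives
$$\mathbb E\Big(\sum_kw_kZ_k\Big)^p\le p!\,\Lambda^p\sum_{\sum_k n_k=p/2}\ \prod_kw_k^{2n_k}\le p!\,\Lambda^p|w|_2^p .$$
Taking $p$-th roots proves (1). $\Box$

Let $\pi$ be a finite product of copies of $\rho$. For a nonzero integer vector $v$, define
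$$q_v(z)=\frac1{\pi(z)}\sum_{k\ge0}(-1)^k\pi(z-kv), \tag{2}$$
and put $q_0=1/2$. The value $q_v(z)$ depends only on the coordinates of $z$ in the support of $v$. A *$v$-step* from $z$ chooses $\sigma=+1$ with probability $q_v(z)$, chooses $\sigma=-1$ otherwise, and moves to $z+\sigma v$.

**Lemma 5.** *If $|v|_1\le2\Delta$, then $0<q_v(z)<1$ for all $z$. A $v$-step from $Z\sim\pi$ has a uniform sign, and $Z+\sigma v\sim\pi$.*

*Proof:* Assume $v\ne0$ and fix $z$. Extend $\varphi(s)=\pi(z+sv)$ to all $s$ using $\mu$. This function is $2$-tame and tends to zero as $s\to-\infty$.

Write $1/(2\cosh(u/2))=\sum_{k\ge0}\varepsilon_ku^k$. Then $\varepsilon_0=1/2$. Since the Taylor coefficients of the secant are nonnegative,
$$\sum_{k\ge0}|\varepsilon_k|2^k=\frac1{2\cos1}<1.$$
Hence $\psi=\sum_k\varepsilon_k\varphi^{(k)}$ converges on $\mathbb R$ and satisfies $|\psi-\varphi/2|<\varphi/2$. In particular, $0<\psi<\varphi$.

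Expand each $\varphi^{(k)}(s\pm\frac12)$ in a Taylor series about $s$. The resulting double series converges absolutely by tameness. Using $2\cosh(u/2)\sum_k\varepsilon_ku^k=1$, we obtain
$$\psi(s+\tfrac12)+\psi(s-\tfrac12)=\varphi(s).$$
The sum in (2) therefore telescopes to $\psi(\frac12)$. Thus
$$q_v(z)=\frac{\psi(\frac12)}{\psi(\frac12)+\psi(-\frac12)}\in(0,1).$$

Now put $c(z)=\pi(z)q_v(z)$. By (2), $c(z)+c(z-v)=\pi(z)$. Summing over $z$ gives $\Pr[\sigma=+1]=\sum_zc(z)=1/2$. The mass arriving at $z$ is $c(z-v)$ from $z-v$, and $\pi(z+v)-c(z+v)=c(z)$ from $z+v$. These add up to $\pi(z)$. $\Box$

### 3.1 Algorithm Design

Each level $l$ owns a vector $Z^l$ of registers $Z^l_{g,k}$, where $g\in[m]$ and $1\le k\le\min\{|V_g|,2^lb\}$. All registers start as independent samples from $\rho$, drawn when first needed. They persist from round to round.

> **Algorithm 1** (round $t$)
>
> 1. Set $L_t=\lceil\log(2nt^2)\rceil$. Run Phase 1 of $\mathrm{Round}(x_t,L_t)$ with fresh randomness.
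> 2. For $l=L_t,\dots,1$:
>    - Number the odd items of each group $V_g$, and assign the register $(g,k)$ to the $k$-th one. Let $u_i$ be the indicator vector of the registers assigned to item $i$.
>    - Run level $l$ of Phase 2. For the pair $i,j$, perform a $(u_i-u_j)$-step on $Z^l$ and use its sign as $\sigma$.
> 3. Output $S_t=\{i\in V:y_i=1\}$.

There are enough registers, because an odd coordinate is at least $2^{-l}$ and the coordinates sum to at most $b$. Also $|u_i-u_j|_1\le2\Delta$. Within one level of one round, the steps use disjoint sets of registers.

### 3.2 Performance Analysis

The pairs at a level depend on its earlier signs. The next lemma shows that this dependence is harmless.

**Lemma 6.** *Start from $Z\sim\pi$ and perform $k$ steps with integer vectors $v_1,\dots,v_k$ of $\ell_1$-norm at most $2\Delta$. Suppose that each vector is determined by the preceding signs, and that the supports are disjoint along every history. Then the signs are independent and uniform, and the final register vector $Z'$ has law $\pi$.*

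*Proof:* We use induction on $k$, the case $k=0$ being trivial. Let $J$ be the support of $v_1$, which is deterministic. By Lemma 5, $\sigma_1$ is uniform and $Z'_J$ has the product law. The pair $(\sigma_1,Z'_J)$ depends only on $Z_J$ and a fresh coin, so it is independent of the initial registers outside $J$.

Condition on this pair. The remaining steps form a procedure of the same kind on the registers outside $J$, which still have the product law. By induction, the remaining signs are independent and uniform, and these registers end with the product law. Neither conclusion depends on the value of the pair, which proves both claims. $\Box$

**Theorem 1.** *For every input of P.1, the set $S_t$ returned by Algorithm 1 has the same distribution as $\mathrm{Round}(x_t,L_t)$ with independent uniform signs. In particular, it is lossless. Moreover, there is an absolute constant $C$ such that, for every window $W$, every $w\in\mathbb R^m$ and every $p\ge2$,*
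$$\Big\|\sum_gw_gD_g(W)\Big\|_p\le C\,\Delta\,p\log^2p\;\Big(\sum_gw_g^2\kappa_g\Big)^{1/2}. \tag{3}$$
*In particular, $\|D_g(W)\|_2=O(\Delta\sqrt{\kappa_g})$.*

*Proof:* Give each level its own source of randomness. Let $\mathcal G_l$ consist of all randomness of Phase 1 and of the levels above $l$, over all rounds. The inputs are fixed, and no level affects a higher one. Hence $\mathcal G_l$ determines the point entering level $l$ in every round, and it is independent of the randomness of level $l$.

Condition on $\mathcal G_l$, and let $Z^l(t)$ be the registers after round $t$. Lemma 6 and induction on $t$ give two facts:

- $Z^l(t)$ has the product law for every $t$.
- The signs of level $l$ in any one round are independent and uniform.

Applying the second fact for $l=L_t,\dots,1$ shows that $S_t$ has the claimed distribution. It is lossless by Lemma 3.

We next bound the drift. A move at level $l$ changes $y(V_g)$ by $\sigma2^{-l}(\mathbf 1_{i\in V_g}-\mathbf 1_{j\in V_g})$. This is exactly $2^{-l}$ times the change in $\sum_kZ^l_{g,k}$. Let $\hat x_\tau$ be the result of Phase 1 in round $\tau$. For $W=\{s+1,\dots,t\}$, the moves telescope:
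$$D_g(W)=\sum_{\tau\in W}(\hat x_\tau-x_\tau)(V_g)+\sum_{l=1}^{L_t}2^{-l}\sum_k\big(Z^l_{g,k}(t)-Z^l_{g,k}(s)\big).$$
Multiply by $w_g$ and sum over $g$. The first term contributes at most
$$\sum_{\tau\ge1}\frac{n\Delta|w|_\infty}{2n\tau^2}\le\Delta|w|_\infty .$$

Group $g$ has at most $2^l\kappa_g$ registers at level $l$. Apply (1) separately at times $s$ and $t$. Level $l$ then contributes at most
$$2^{1-l/2}\,C_0\,\Delta\,p\log^2p\;\Big(\sum_gw_g^2\kappa_g\Big)^{1/2}$$
in $p$-norm. Summing the geometric series proves (3). $\Box$

**Remark 1:** Let $0<\delta<1$ and $p_t=\log(4mt^3/\delta)$. Markov's inequality gives $\Pr[|D_g(W)|>2\|D_g(W)\|_{p_t}]\le2^{-p_t}$. There are $t$ windows ending at $t$. So with probability at least $1-\delta$, simultaneously for all $t$, all such windows and all groups,
$$|D_g(W)|=O(\Delta\sqrt{\kappa_g}\;p_t\log^2p_t).$$

**Remark 2:** Run Algorithm 1 with the single items as groups. Then (3) bounds the root mean square drift of every set $U\subseteq V$ by $O(\sqrt{|U|})$. This protects arbitrarily overlapping groups, including groups unknown to the algorithm.

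**Remark 3:** Round $t$ makes $O(n\log(2nt))$ moves. Admissible pairs and step lengths can be found by submodular minimization. The time per round is therefore polynomial in the size of that round's input and $\log t$, counting a draw from $\rho$ or a coin of bias (2) as one operation. These two primitives do not involve the matroid.

## 4 Sharper Bounds for Disjoint Groups

In this section each $M_t$ is a cardinality constraint and the groups are disjoint. Place the dummy item and all ungrouped items in an extra group $V_0$.

In the *carpool problem*, a sequence of edges must be oriented. The *discrepancy* of an orientation is the largest absolute difference between in-degree and out-degree, over all vertices and all prefixes of the sequence. We turn any carpool algorithm into a lossless rounding algorithm. The orientation does not choose the signs. It only chooses the route along which a random sign is reused.

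### 4.1 Algorithm Design

Under a cardinality constraint, no tight set separates two fractional coordinates, so we may choose the pairs freely. We run $\mathrm{Round}(x_t,L_t)$ as follows.

> **Algorithm 2**
>
> 1. In Phase 1, use pairs inside a group for as long as possible, and then arbitrary pairs.
> 2. At the start of level $l$, pair the odd items inside each group as far as possible. Give these pairs fresh uniform signs.
> 3. Pair the remaining odd items by a fixed rule. Each group has at most one, so these pairs form a matching on the groups. Pass its edges to a carpool algorithm that sees only the edges of level $l$.
> 4. At level $l$, each group keeps a stack of *tokens*, initially empty. Suppose that the pair $i\in V_g$, $j\in V_{g'}$ is oriented from $g$ to $g'$. If $g$ has no token, create one there with a fresh uniform value in $\{\pm1\}$. Move the top token from $g$ to $g'$. If its value is $\sigma$, set $y\leftarrow y+\sigma2^{-l}(\mathbf e_j-\mathbf e_i)$.

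With an online carpool algorithm, this procedure is online. With an offline one, we complete level $l$ for all $T$ rounds before starting level $l-1$.

### 4.2 Performance Analysis

**Theorem 2.** *Assume cardinality constraints and disjoint groups. Every set $S_t$ returned by Algorithm 2 is lossless and satisfies $\lfloor x_t(V_g)\rfloor\le|S_t\cap V_g|\le\lceil x_t(V_g)\rceil$. If the orientation at level $l$ has discrepancy $d_l$ in the first $T$ rounds, then*
$$\max_{g,\ W\subseteq[T]}|D_g(W)|\le1+4\sum_l2^{-l}d_l. \tag{4}$$
*Suitable polynomial-time carpool algorithms make this maximum*

(a) *at most $5$ with probability one, if $x_1,\dots,x_T$ are known in advance;*

(b) *at most $4m+1$ with probability one, online;*

(c) *$O(\sqrt{\log(mT/\delta)})$ with probability at least $1-\delta$, online, for $0<\delta<1/2$.*

*Proof:* Condition on the randomness of Phase 1, of the levels above $l$, and of the carpool algorithm at level $l$. This fixes the edges of level $l$, their orientation and the route of every token. It reveals no token value at this level. The edges of one round form a matching, so they use distinct tokens. The signs of that round and level are therefore independent and uniform, and Lemma 3 applies.

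Moves inside a group preserve its sum. The other moves of Phase 1 keep that sum in its grid cell. At level $l$, the sum changes only if it is an odd multiple of $2^{-l}$, and then it moves to an adjacent multiple. It never crosses or leaves an integer, which proves the bounds on $|S_t\cap V_g|$.

To prove (4), fix a group and a level. Let $I(t)$ be the group's in-degree minus its out-degree after round $t$, and let $N(t)$ be the number of tokens created there. Its stack holds $N(t)+I(t)$ tokens. A token is created only when $-I$ reaches a new maximum, so $N(t)\le d_l$.

The total change that the level has made to the group's sum is $2^{-l}$ times the difference between two quantities: the sum of the tokens now held there, and the sum of those created there. Over the window $\{s+1,\dots,t\}$, this difference changes by at most
$$\big(N(s)+I(s)\big)+\big(N(t)+I(t)\big)+\big(N(t)-N(s)\big)\le4d_l .$$
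Phase 1 contributes at most $\sum_t1/(2t^2)<1$. This proves (4).

For (a), at each vertex link its first edge with its second, its third with its fourth, and so on. The links divide the edges into open and closed trails. Orienting each trail consistently gives $d_l\le1$.

For (b), alternate the orientation of successive edges between each two groups. This gives $d_l\le m$.

For (c), we use Theorem 2 of [13]. For any fixed sequence of $N$ vectors of Euclidean norm at most one and any $0<\delta'<1/2$, it chooses signs online so that, with probability at least $1-\delta'$, all prefix sums have $\ell_\infty$-norm at most $\sqrt{18\ln(2N^2/\delta')}$. Apply it, conditionally on Phase 1 and the higher levels, to the vectors $(\mathbf e_g-\mathbf e_{g'})/\sqrt2$, with $N\le mT$ and $\delta'=2^{-l}\delta$. With probability at least $1-\delta$, every level has $d_l=O(\sqrt{l+\log(mT/\delta)})$. Now use (4). $\Box$

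**Remark 4:** There is also a converse reduction. Take single items as groups, $b=1$ and $x_t=(\mathbf e_i+\mathbf e_j)/2$. A lossless rounding must select exactly one of $i,j$, which orients an edge. The drift of an item is half its imbalance. The $\Omega((\log m)^{1/3})$ lower bound for randomized online carpooling [11] therefore rules out an online version of (a).

## 5 An Online $(1-1/e)$-approximation Algorithm with Bounded Expected Violation

We now return to the problem of [1], allowing a matroid constraint and changing utilities.

> **P.2** We are given a matroid $M$ and quotas $[\alpha_g,\beta_g]$. Monotone submodular functions $f_t:2^V\to[0,1]$ are fixed in advance. In round $t$, we choose an independent set $S_t$ and then receive a value oracle for $f_t$.

A lottery $\nu$ over independent sets is *fair* if $\mathbb E_\nu|S\cap V_g|\in[\alpha_g,\beta_g]$ for all $g$. Assume that a fair lottery exists, and let $OPT_T$ be the maximum of $\sum_{t\le T}\mathbb E_\nu f_t(S)$ over fair lotteries. The *violation* of group $g$ in a window $W$ is the distance from $\sum_{t\in W}|S_t\cap V_g|$ to the interval $[\alpha_g|W|,\beta_g|W|]$.

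**Theorem 3.** *There is an algorithm for P.2 in which the distribution of every $S_t$ is fair and, for every $T$,*
$$\sum_{t\le T}\mathbb Ef_t(S_t)\ge(1-1/e)\,OPT_T-3\sqrt{nbT}.$$
*The violation of group $g$ in any window has root mean square $O(\Delta\sqrt{\kappa_g})$. For a cardinality constraint and disjoint groups, it can instead be bounded as in Theorem 2(b) or (c), or by $5$ if $f_1,\dots,f_T$ are known in advance.*

*Proof:* The fractional part of the algorithm is the non-oblivious gradient method of [18,19]. We include its analysis because our benchmark is a lottery.

Let $Q=\{x\in P(M):\alpha_g\le x(V_g)\le\beta_g\ \forall g\}$, and let $z\in Q$ be the marginal vector of an optimal lottery $\nu$. For monotone submodular $f\ge0$, every set $S$ and point $y$ satisfy $f(S)\le F(y)+\sum_{i\in S}\partial_iF(y)$. Taking expectations and $y=\theta x$ gives
$$\langle\nabla F(\theta x),z-x\rangle\ge\mathbb E_\nu f-F(\theta x)-\tfrac{d}{d\theta}F(\theta x).$$
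Multiply by $e^{\theta-1}$ and integrate over $[0,1]$. Since $F(0)\ge0$,
$$\Big\langle\int_0^1e^{\theta-1}\nabla F(\theta x)\,d\theta,\ z-x\Big\rangle\ge(1-1/e)\,\mathbb E_\nu f-F(x). \tag{5}$$

Start at any $x_1\in Q$. After round $t$, draw a uniform $\theta\in[0,1]$ and a set $R$ containing each $i$ independently with probability $\theta x_{t,i}$. Put
$$\xi_{t,i}=e^{\theta-1}\big(f_t(R\cup\{i\})-f_t(R\setminus\{i\})\big).$$
The vector $\xi_t$ is an unbiased estimate of the integral in (5), and $|\xi_t|_2\le\sqrt n$. Let $x_{t+1}$ be the Euclidean projection of $x_t+\sqrt{2b/(nt)}\,\xi_t$ onto $Q$.

The diameter of $Q$ is at most $\sqrt{2b}$. The standard bound for online gradient ascent [20, Theorem 3.1] gives
$$\sum_{t\le T}\langle\xi_t,z-x_t\rangle\le\tfrac32\sqrt{2nbT}.$$
Together with (5), this yields $\sum_{t\le T}\mathbb EF_t(x_t)\ge(1-1/e)\,OPT_T-3\sqrt{nbT}$.

The points $x_t$ do not depend on the selected sets, so we may round them by Algorithm 1 or 2. Losslessness gives the utility bound and the fairness of each $S_t$. Since $x_t\in Q$, the violation is at most $|D_g(W)|$. $\Box$

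When all $f_t$ are equal, the expected average utility attains the ratio $1-1/e$ of [1] in the limit, while the expected violation stays bounded.

## 6 An Algorithm for Prescribed Lotteries

So far we have chosen the distribution of each round ourselves. Lemma 1(b) shows that some lotteries cannot be repeated with small drift. We now give a condition under which they can.

Identify a set with its sign vector $X\in\{\pm1\}^n$. For a lottery $\nu$ and $u\in\mathbb R^n$, the *tilt* $\nu^u$ is proportional to $e^{\langle u,X\rangle}\nu(X)$. Let $a(u)$ be its mean and $A(u)=\nabla a(u)$ its covariance matrix. Call $\nu$ *$\gamma$-stable*, for $\gamma>0$, if $A(u)\preceq\gamma I$ for all $u$.

For example, suppose that all sets have the same size and that every tilt has nonpositive pairwise covariances. The rows of $A(u)$ then sum to zero, and $\nu$ is $2$-stable. This covers fixed-size strongly Rayleigh distributions [21], including the fixed-size determinantal distributions used in data summarization.

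**Theorem 4.** *Let $T$ be known, and let $\gamma$-stable lotteries $\nu_1,\dots,\nu_T$ be fixed in advance and revealed online. Given samples and covariance matrices of their tilts, we can output $X_t\sim\nu_t$ online so that, for every window $W\subseteq[T]$ and unit vector $w$,*
$$\Big\|\sum_{t\in W}\langle w,X_t-\mathbb EX_t\rangle\Big\|_2\le4\gamma\sqrt{\ln(2nT)}+2 .$$

*Proof:* We combine stochastic localization, in the form of [22], with stationary Gaussian registers in the spirit of [17]. Put $\tau=4\ln(2nT)$ and $\epsilon=\tau/K$, for a large integer $K$.

Consider one round. Starting from $u_0=0$, set
$$u_k=u_{k-1}+\epsilon Y_k+\sqrt\epsilon\,\zeta_k\qquad(k=1,\dots,K),$$
where $Y_k\sim\nu^{u_{k-1}}$ and $\zeta_k$ is an independent standard Gaussian vector. Output $X\sim\nu^{u_K}$.

By Bayes' rule, $(X,u_0,\dots,u_K)$ has the same law as if we first drew $X\sim\nu$ and then independent increments $N(\epsilon X,\epsilon I)$. Thus $X\sim\nu$, and $a(u_k)$ is a martingale. Since the conditional mean minimizes squared error,
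$$\mathbb E|X-a(u_K)|_2^2\le\mathbb E|X-\operatorname{sign}u_K|_2^2\le4ne^{-\tau/2}\le T^{-2}.$$

The vectors $R_k=a(u_k)-a(u_{k-1})-\sqrt\epsilon A(u_{k-1})\zeta_k$ are martingale differences. The second derivatives of $a$ are third central moments, of absolute value at most $8$. Taylor's theorem gives $\mathbb E|R_k|_2^2=O(n^5\epsilon^2)$. A suitable $K=O(n^5\tau^2T^2)$ therefore ensures $\mathbb E|\sum_kR_k|_2^2\le T^{-2}$. Up to an error of root mean square norm at most $2/T$, we have
$$X-\mathbb EX=\sqrt\epsilon\sum_kA(u_{k-1})\zeta_k. \tag{6}$$

To couple the rounds, keep registers $G_1,\dots,G_K$, initially independent standard Gaussian vectors. At step $k$, put $H=A(u_{k-1})/\gamma$, draw a fresh standard Gaussian vector $\zeta'$, and set
$$\zeta_k=-\tfrac12HG_k+(I-\tfrac14H^2)^{1/2}\zeta',\qquad G_k\leftarrow G_k+H\zeta_k .$$

Condition on the randomness of the steps below $k$ in all rounds. This fixes every matrix $H$ used at step $k$. If $G_k$ is standard Gaussian, then so is $\zeta_k$. So is the updated register, because
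$$(I-\tfrac12H^2)^2+H^2(I-\tfrac14H^2)=I .$$
By induction over the rounds, each round has the law analyzed above. The same conditioning shows that $G_1(t),\dots,G_K(t)$ are independent standard Gaussian vectors for every $t$.

Over $W=\{s+1,\dots,t\}$, the right side of (6) telescopes to $\gamma\sqrt\epsilon\sum_k(G_k(t)-G_k(s))$. Its inner product with $w$ has root mean square at most $2\gamma\sqrt\tau$. The errors contribute at most $2$. $\Box$

## 7 Conclusion

For inputs that do not react to the selections, we showed that fractional points in matroid polytopes can be rounded online with no loss in any submodular function, and with expected drift bounded independently of the horizon. For a cardinality constraint and disjoint groups, the problem reduces to carpooling, and a known input sequence admits drift at most $5$ with probability one.

For general matroids, our guarantees are moment and high-probability bounds. We leave open whether lossless offline rounding can keep every item's drift below an absolute constant with probability one. We also do not know the optimal dependence on $\Delta$ in Theorem 1.
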